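# Conflict-Free Operational Constraints for Linear Systems: An Exact Test for Feasibility from Trim under All Box Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the control barrier function (CBF) constraints of a linear time-invariant system never contradict one another, whatever the values of the limits. The system starts at trim, uses state feedback, and has no disturbances. It may have any number of inputs and limited signals, of any relative degree. The limits range over all boxes, symmetric or not, that contain trim in their interior. The min-norm filter stays feasible for all such limits and all baseline commands if and only if every minimal dependency among the constraints extends to their transfer functions, with causal Zames–Falb multipliers as coefficients. No search for multipliers is needed. Apart from algebraic checks, each dependency is decided by whether one solution of a scalar piecewise-linear differential equation is integrable with nonnegative area. For an underdamped second-order plant without zeros, with limits on input and output, suitable CBF parameters exist exactly when the damping ratio is at least $\zeta_*\approx0.1506$. The proportional-integral augmentation of Menner and Lavretsky respects its input limits for all limits, commands, and anti-windup rates exactly when the limited outputs are decoupled and every loop passes the test.

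## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,\ u,\ u_{\rm bl}$ | State, control input, baseline command |
| $y,\ Y$ | Limited and modified outputs |
| $H_x,\ H_u,\ T(s)$ | Sensitivity matrices and transfer matrix of $Y$ |
| $\mathcal X$ | States at which the modified constraints are feasible |
| $c,\ S,\ q_i$ | Circuit, its support, its polynomials |
| $\eta_c,\ \mu_c$ | Feasibility margin and its worst-case bound |
| $g,\ f_i,\ F_i$ | Extremal response, its residuals, their integrals |
| $\partial,\ \hat f$ | Time derivative, Laplace transform of $f$ |
| $\mathbf 1,\ e_i$ | Vector of ones, unit vector |

## I. Introduction

A flight controller must respect output limits and actuator limits together. CBF designs turn each limit into an inequality on the control input. When there are more limited signals than inputs, a maneuver can satisfy every inequality up to some instant and then leave no admissible input. This risk is usually assessed for one set of limits. However, limits measured from trim change with flight condition, and actuator authority can degrade. This paper therefore asks: **for which plants and CBF parameters is such a conflict impossible for every choice of limits?**

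### A. Related Work

CBF filters [1] extend to higher relative degree through stable polynomials with real roots [2, 3]. For square systems with a vector relative degree and no input limits, the resulting box constraints are always compatible [4, 5]. Menner and Lavretsky [5] also treat simultaneous input and output limits in a proportional-integral (PI) design. They assume feasibility and leave conditions for it open. Fisher and Annaswamy [6] construct filters with both kinds of limits for integrator chains.

The closest results are [7] and [8]. Mousavi, Cohen, Mestres, and Ames [7] describe the feasible states explicitly for families of parallel constraints. They also give an exact linear program for feasibility on a prescribed polyhedron. Yoon, Hussain, and Annaswamy [8] give a necessary and sufficient condition for feasibility of a CBF governor on a prescribed operating set, and enlarge the input limits if necessary. Both tests take the limits and the set as data. They can fail because of states that the filtered system never reaches. The test below is exact for the motions from trim and involves neither limits nor a candidate set.

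Several ingredients are classical. Pointwise feasibility is described by Rockafellar's theorem on elementary vectors [9]. Linear value functions under state-dependent input bounds appear in Rantzer's work on positive systems [10], where invariance of the feasible set is a hypothesis. Deciding a property from an extremal trajectory is familiar from switched systems [11]. The sets of initial states in Theorem 1 resemble maximal output admissible sets [12]. The multipliers in Theorem 2 come from absolute stability theory [13], and their role here parallels the maximum principles for convolution kernels in potential theory [14].

### B. Contribution

For disturbance-free state feedback, this paper proves four results.

1. A bound on the feasibility margin for given limits and initial state, under a rank condition. The bound is sharp when the limits that do not enter it are wide enough (Theorem 1).
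2. A necessary and sufficient test for feasibility from trim under all limits and all baseline commands (Theorem 2).
3. A closed form of this test for underdamped second-order plants, with a sharp damping threshold (Theorem 3).
4. The exact class of plants for which the PI law of [5], started at trim, respects its input limits for all limits, commands, and anti-windup rates (Theorem 4).

## II. Problem Formulation

Consider

$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad y^{\min}\le y\le y^{\max},\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^N$. An actuator limit is a row of the form $y_i=u_j$. Trim is $x=0$. All inputs and commands are measurable and locally bounded.

**Assumption 1.** Every row of the transfer matrix $G(s)$ of (1) is nonzero. Row $i$ has relative degree $r_i\ge0$.

**Assumption 2.** The limits are finite and satisfy $y^{\min}<0<y^{\max}$.

Fix CBF parameters $\alpha_{ij}>0$ and let $\phi_i(s)=\prod_{j=1}^{r_i}(s+\alpha_{ij})$. As in [5], the modified outputs $Y_i=\phi_i(\partial)y_i$ and their constraints are

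$$Y=H_xx+H_uu,\qquad Y^{\min}\le Y\le Y^{\max},\qquad Y_i^{\min/\max}=\phi_i(0)\,y_i^{\min/\max}.\tag{2}$$

Row $i$ of $H_x$ is $C_i\phi_i(A)$. Row $i$ of $H_u$ is $C_iA^{r_i-1}B$, or $D_i$ if $r_i=0$. The transfer matrix from $u$ to $Y$ is

$$T(s)=\operatorname{diag}(\phi_i(s))\,G(s)=H_u+H_x(sI-A)^{-1}B.$$

An input is *admissible* if (2) holds almost everywhere along its trajectory. From trim, admissible inputs respect the limits in (1), because $1/\phi_i$ has a nonnegative impulse response of area $1/\phi_i(0)$.

For a weight $R\succ0$, the min-norm filter is

$$u=\arg\min_u\big\{(u-u_{\rm bl})^TR(u-u_{\rm bl}):\ (2)\text{ holds}\big\}.\tag{3}$$

It is defined on a closed polyhedron $\mathcal X$ of states. It is continuous and piecewise affine on $\mathcal X\times\mathbb R^m$ [15], hence Lipschitz. Closed-loop solutions are therefore unique and can be continued from any interior point of $\mathcal X$. Every admissible input is a filter output, since one may take $u_{\rm bl}=u$.

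**Definition 1 (Conflict).** A *conflict* occurs at $t_0$ if the solution of (1), (3) exists in $\mathcal X$ on $[0,t_0]$ but on no longer interval. The constraints are *conflict-free* if no conflict occurs from trim, for any limits satisfying Assumption 2 and any signal $u_{\rm bl}$.

## III. Generic Feasibility Test: State Feedback Control

The test is derived in two steps. Pointwise feasibility is first split into finitely many scalar margins. Each margin is then minimized over admissible motions. All proofs are in the appendices.

### A. Circuits and Their Polynomials

A *circuit* is a nonzero $c\in\mathbb R^N$ with $c^TH_u=0$ whose support $S$ is minimal under inclusion. There are finitely many up to positive scaling. For $i\in S$, the circuit *selects* the upper limit of $y_i$ if $c_i>0$ and the lower limit if $c_i<0$. Define

$$b_i=\max\{c_iY_i^{\min},c_iY_i^{\max}\}>0,\qquad \eta_c(x)=\sum_{i\in S}b_i-c^TH_xx.$$

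By [9, Theorem 22.6], a subspace misses a box exactly when they are separated by a minimal-support vector of its orthogonal complement. Hence

$$\mathcal X=\{x:\ \eta_c(x)\ge0\text{ for every circuit }c\}.\tag{4}$$

Fix a circuit and let $k=|S|$. Form $Z$, $M_x$, $M_u$, and $M(s)$ from $Y$, $H_x$, $H_u$, and $T(s)$ by keeping the rows $i\in S$ and multiplying row $i$ by $c_i$. The selected constraints then read $Z\le b$. The range of $M_u$ is $\mathbf 1^\perp$. With $\lambda_0=\mathbf 1^TM_x$,

$$\mathbf 1^TZ=\lambda_0x,\qquad \eta_c=\mathbf 1^T(b-Z).\tag{5}$$

Let $M_u^+$ be the pseudoinverse, and put $P=I-M_u^+M_u$, $\bar B=BM_u^+$, and $\bar A=A-\bar BM_x$. Every trajectory satisfies

$$\dot x=\bar Ax+\bar BZ+BPu.\tag{6}$$

Conversely, any $Z$ with $\mathbf 1^TZ=\lambda_0x$ is produced by

$$u=M_u^+(Z-M_xx)+Pv,\tag{7}$$

where $v$ is arbitrary and $Pu=Pv$.

**Definition 2 (Persistence).** A circuit is *persistent* if the rows of $M(s)$ are linearly dependent over the rational functions.

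Persistence is automatic when $k=m+1$, and thus for single-input plants.

**Lemma 1.** *A circuit is persistent if and only if $\lambda_0e^{\bar At}BP=0$ for all $t$. In that case there are unique monic polynomials $q_i$, $i\in S$, of a common degree $d$ and with no root common to all, such that*

$$\sum_{i\in S}q_i(s)\,c_iT_i(s)=0.\tag{8}$$

For $k=m+1$, Cramer's rule identifies $q_i$. Up to a factor common to all $i$, it is the characteristic polynomial of the mode in which the constraints $S\setminus\{i\}$ are active. The matrix of that mode is called $A_{\rm CBF}$ in [5].

### B. Worst-Case Feasibility Margin

For a persistent circuit with $d\ge1$, define the *extremal response* $g$ by

$$\max_{i\in S}\ q_i(\partial)g=0,\qquad g(0)=\dots=g^{(d-2)}(0)=0,\quad g^{(d-1)}(0)=1.\tag{9}$$

Since the $q_i$ are monic, (9) expresses $g^{(d)}$ as a minimum of linear functions of the lower derivatives. The solution is unique, global, and exponentially bounded. Put

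$$f_i=-q_i(\partial)g,\qquad F_i(t)=\int_0^tf_i(\tau)\,d\tau.$$

For $d=0$, put $f=0$. In both cases $\min_if_i(t)=0$ for all $t$. Finally, define the row vector $\lambda$ and the scalar $\mu_c$ by

$$\dot\lambda=\lambda A-f^TM_x,\quad\lambda(0)=\lambda_0,\qquad \mu_c(t;x_0)=\sum_{i\in S}b_i\big(1-F_i(t)\big)-\lambda(t)x_0.$$

**Lemma 2.** *For a persistent circuit, every trajectory from $x_0$ satisfies*

$$\eta_c(x(t))=\mu_c(t;x_0)+\int_0^tf(t-\tau)^T\big(b-Z(\tau)\big)\,d\tau.\tag{10}$$

The integral is nonnegative for admissible inputs. It can also be made zero. Given a horizon $t_1$, let $i(\tau)$ be the smallest index with $f_i(t_1-\tau)=0$. Apply (7) with $v=0$ and

$$Z(\tau)=b-\eta_c(x(\tau))\,e_{i(\tau)}.\tag{11}$$

This gives an affine differential equation with bounded measurable coefficients. Its solution, the *vertex trajectory*, satisfies $\eta_c(x(t_1))=\mu_c(t_1;x_0)$. It obeys the selected constraints while $\eta_c\ge0$.

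**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold.*

1. *Suppose all circuits are persistent and $\mu_c(t;x_0)>0$ for every circuit and every $t\in[0,t_1]$. Then no baseline command causes a conflict from $x_0$ in $[0,t_1]$.*
2. *Suppose $c$ is persistent and $\mu_c(0;x_0)\ge0>\mu_c(t_1;x_0)$. Keep the limits selected by $c$. If all other limits are wide enough, some baseline command causes a conflict from $x_0$ before $t_1$. No admissible input continues that trajectory.*
3. *Suppose $c$ is not persistent. Keep the limits selected by $c$. If all other limits are wide enough, some baseline command causes a conflict from trim.*

### C. Conflict-Free Constraints

In this paper, a *causal Zames–Falb multiplier* is a function $1-\hat\nu(s)$, where $\nu\ge0$ on $[0,\infty)$ and $\int_0^\infty\nu\le1$. Lemma 3 connects such multipliers to the area under $g$, and Theorem 2 is the main result.

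**Lemma 3.** *For a persistent circuit with $d\ge1$, $g\in L^1(0,\infty)$ if and only if every $f_i\in L^1(0,\infty)$. In that case*

$$1-F_i(\infty)=q_i(0)\int_0^\infty g.\tag{12}$$

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

- **(a)** *The constraints are conflict-free.*
- **(b)** *Every circuit is persistent and has $F_i(\infty)\le1$ for all $i\in S$.*
- **(c)** *Every circuit is persistent, and every circuit with $d\ge1$ satisfies*

$$q_i(0)\ge0\ \ (i\in S),\qquad g\in L^1(0,\infty),\qquad \int_0^\infty g\ge0.$$

- **(d)** *For every circuit there are causal Zames–Falb multipliers $1-\hat\nu_i$ with*

$$\sum_{i\in S}\big(1-\hat\nu_i(s)\big)\,c_iT_i(s)=0.\tag{13}$$

*Conditions (b), (c), and (d) are also equivalent for each circuit separately.*

A circuit satisfying these conditions is said to *pass the test*. The circuits $c$ and $-c$ have the same test. Two consequences can be checked from polynomial roots alone.

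**Corollary 1.** *Let $c$ be persistent.*

1. *If $c$ passes the test, every nonzero root of every convex combination of the $q_i$ has negative real part.*
2. *Suppose $q_i=\prod_{j=1}^d(s+a_{ij})$ with $0\le a_{i1}\le\dots\le a_{id}$. If $\max_ia_{ij}\le\min_ia_{i,j+1}$ for all $j<d$, then $c$ passes the test.*

**Remark 1.** Suppose a persistent circuit fails the test although all $q_i(0)>0$. By Lemma 3, either some $F_i(\infty)$ is infinite or all exceed one. Then $\mu_c(t;0)$ eventually becomes negative for *every* $b$. Theorem 1(2) therefore applies however large the selected actuator limit is.

#### 1. Toy example

Let $\dot x=x+u$ with limits on $x$ and $u$, and let $\phi=s+\alpha$. The circuit $c=(1,-1)$ has polynomials $s-1$ and $s+\alpha$, so it fails the test. Here $g=e^{-\alpha t}$, and $\mu_c(t;0)$ decreases strictly to $|u^{\min}|-x^{\max}$. Theorem 1(1), applied to $\pm c$, still excludes conflicts from trim when $x^{\max}\le|u^{\min}|$ and $|x^{\min}|\le u^{\max}$. Thus, for one particular box, the test of Theorem 2 is sufficient but not necessary.

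## IV. Feasibility Test for Second-Order Plants

Consider one input $u$ and one output $z$, both limited. For $\sigma\ge0$ and $\omega,\alpha,\beta>0$, let

$$p(s)=(s+\sigma)^2+\omega^2,\qquad q(s)=(s+\alpha)(s+\beta),\qquad \zeta=\frac{\sigma}{\sqrt{\sigma^2+\omega^2}}.$$

Two cases are treated together, each with a gain $\gamma\ne0$:

- The plant is $\gamma/p(s)$ and $\phi=q$.
- The plant is $\gamma(s+\beta)/p(s)$ and $\phi=s+\alpha$.

In both cases the circuits are the multiples of $(1/\gamma,-1)$, with polynomials $q_z=p$ and $q_u=q$. Write $\ell(a)=\ln p(-a)$ and $s_0=-\sigma+\mathrm j\omega$.

**Theorem 3.** *For these plants, the following statements hold.*

1. *If $\alpha+\beta>2\sigma$, the constraints are conflict-free if and only if*

$$\Gamma:=\frac{p(-\alpha)\,e^{-\alpha t_1}}{p(0)}\Big(1+e^{-\pi\sigma/\omega}\Big)\le1,\qquad t_1=\frac{\ell(\beta)-\ell(\alpha)}{\beta-\alpha}.\tag{14}$$

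   *For $\alpha=\beta$, take $t_1=\ell'(\alpha)$.*

2. *If $\alpha+\beta\le2\sigma$, let $\vartheta=\arg q(s_0)\in[\pi,2\pi)$. The constraints are conflict-free if and only if*

$$|q(s_0)|\,e^{-\sigma(2\pi-\vartheta)/\omega}\le\alpha\beta.$$

3. *Let $\rho_*\approx0.1524$ be the unique positive solution of*

$$2e^{-1-\rho}\big(1+e^{-\pi\rho}\big)=1+\rho^2,\tag{15}$$

   *and let $\zeta_*=\rho_*/\sqrt{1+\rho_*^2}\approx0.1506$. If $\zeta<\zeta_*$, no pair $\alpha,\beta>0$ is conflict-free. If $\zeta\ge\zeta_*$, the pair $\alpha=\beta=\sigma+\omega$ is conflict-free.*

For $0<\zeta<\zeta_*$, the plant is stable and CBF-able in the sense of [5], and every convex combination of $p$ and $q$ is Hurwitz. Stability of the individual modes therefore does not decide the question.

## V. Feasibility Test for Proportional-Integral Controllers

Now let $y=(z,u)$, where $z=C_zx\in\mathbb R^m$ has transfer matrix $G_z$. Write the modified output of $z$ as $E_xx+E_uu$. The design in [5] uses

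$$u=u_{\rm bl}+w,\qquad u_{\rm bl}=-K_Ie_I-K_Px,\qquad \dot e_I=C_{\rm reg}x+D_{\rm reg}u-y_{\rm cmd}+v_{\rm aw}.$$

**Assumption 3.** $E_u$ and $K_I$ are nonsingular.

The augmentation $(v_{\rm aw},w)$ saturates the modified outputs of $u_{\rm bl}$ and $z$. With anti-windup rate $\alpha_u>0$, its two blocks are

$$\dot u_{\rm bl}+\alpha_uu_{\rm bl}=\alpha_u\operatorname{sat}_u\!\Big(u_{\rm bl}-\tfrac1{\alpha_u}\big[K_I(C_{\rm reg}x+D_{\rm reg}u_{\rm bl}-y_{\rm cmd})+K_P(Ax+Bu_{\rm bl})\big]\Big),\tag{16}$$

$$u=E_u^{-1}\big[\operatorname{sat}_z(E_xx+E_uu_{\rm bl})-E_xx\big].\tag{17}$$

Here $\operatorname{sat}_u$ and $\operatorname{sat}_z$ clip to the input box and the modified output box. Equation (16) keeps $u_{\rm bl}$ in the input box. The question is whether the total command $u$ stays there too.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and start from $x=0$, $e_I=0$. The command (17) stays in the input box for all limits satisfying Assumption 2, all $\alpha_u>0$, and all signals $y_{\rm cmd}$ if and only if both of the following hold.*

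1. *Each row of $G_z(s)$ has exactly one nonzero entry.*
2. *Each of the resulting $m$ input-output pairs passes the test of Theorem 2.*

Theorem 3(i) of [5] asserts the bound on $u$ under the assumption that some controller satisfies the limits. From trim, $u\equiv0$ is such a controller. Theorem 4 shows that this assumption alone is not enough.

**Remark 2.** For a conflict-free scalar loop, the filter need not know the actuator limits. Suppose (17), with an arbitrary $u_{\rm bl}$, is followed by a hard saturation at unknown fixed levels $u^{\min}<0<u^{\max}$. From trim, $z$ still stays within its limits. The proof is the sufficiency argument for Theorem 4 with the two intervals exchanged.

## VI. Trade Studies

### A. Short-Period Dynamics

Consider the short-period model of [5], with limits on angle of attack and elevator, state feedback, and no gust:

$$A=\begin{bmatrix}-2.24&0.990\\-4.47&-0.902\end{bmatrix},\quad B=\begin{bmatrix}-0.233\\-4.59\end{bmatrix},\quad G_z(s)\approx\frac{-0.233\,(s+20.40)}{s^2+3.142s+6.446}.$$

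Here $\sigma=1.571$, $\omega\approx1.994$, and $\beta\approx20.40$. Evaluating (14) gives the following rounded values.

| CBF parameter $\alpha$ | 0.1 | 0.5 | 1.5 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $\Gamma$ | 1.01 | 0.77 | 0.47 | 0.96 | 1.28 | 2.81 |
| Conflict-free | no | yes | yes | yes | no | no |

The equation $\Gamma=1$ says that $(\alpha,\ell(\alpha))$ lies on a fixed line through $(\beta,\ell(\beta))$. Since $\ell''$ has only one positive zero, Rolle's theorem allows at most two solutions. The conflict-free parameters thus form an interval, approximately $[0.12,\,5.1]$.

This interval contains the value $\alpha=1.5$ used in [5]. From trim, the state-feedback version of that design therefore respects every choice of angle-of-attack and elevator limits, under every command. Outside the interval a conflict exists for some limits, although these may exceed physical elevator travel.

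For comparison, the admissible set used in [7] is here a strip in which pitch rate is unbounded. Since $\eta_c$ depends on pitch rate, the regional certificate on that set fails for every $\alpha$ and all finite limits.

### B. A Coupled Two-Input Plant

Let $\dot x_1=-x_1+u_1+u_2$ and $\dot x_2=-2x_2+u_1-u_2$. Limit both states and both inputs, and use a common CBF parameter $\alpha$. There are four circuits up to scaling, with the relations

$$(s+1)Y_1=(s+\alpha)(u_1+u_2),\qquad (s+2)Y_2=(s+\alpha)(u_1-u_2),$$

$$(s+1)Y_1+(s+2)Y_2=2(s+\alpha)u_1,\qquad (s+1)Y_1-(s+2)Y_2=2(s+\alpha)u_2.$$

Each has $d\le1$ and only negative roots. By Corollary 1(2), the filter (3) is conflict-free for every $\alpha>0$. The plant is coupled, so by Theorem 4 the law (16)–(17) violates an input limit for some limits, rate, and command. Here the violation comes from the closed-form law, since the constraints themselves never conflict.

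## VII. Conclusions

Feasibility of CBF constraints from trim, under all box limits and all baseline commands, depends only on the transfer matrix and the CBF parameters. It is decided by a rank condition, sign checks, and one solution of (9) for each circuit. The test gives a sharp damping threshold for underdamped second-order plants. It also identifies when the PI law of [5] respects its input limits for all limits, commands, and anti-windup rates. Disturbances, estimation errors, and an exact test for one fixed box are not treated.

## Appendix A: Proofs of Lemmas

**Proof of Lemma 1.** Transforming (5) and (6) with zero initial state gives

$$\big[\mathbf 1^T-\lambda_0(sI-\bar A)^{-1}\bar B\big]M(s)=\lambda_0(sI-\bar A)^{-1}BP=:L(s).$$

If $L=0$, the bracket is a nonzero left null vector of $M(s)$.

If $L\ne0$, choose $l$ such that $s^lL(s)\to L_\infty\ne0$ as $s\to\infty$. Since $L_\infty P=L_\infty$ and $M_uP=0$, the vector $L_\infty$ is outside the row space of $M_u$. Stacking $M(s)$ and $s^lL(s)$ therefore gives rank $k$ at infinity, and rank at least $k$ over the rational functions. The last row is a rational combination of the others. Hence $M(s)$ has rank $k$ and the circuit is not persistent.

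For a persistent circuit, $M(s)$ has rank exactly $k-1$, because $M(\infty)=M_u$. Its left null space is spanned by a polynomial vector with no common root, unique up to a constant. The highest-degree coefficient of this vector annihilates $M_u$, so it is a nonzero multiple of $\mathbf 1$. Normalizing it to $\mathbf 1$ gives (8). ∎

**Proof of Lemma 2.** For $d\ge1$ and large $\operatorname{Re}s$, the initial conditions in (9) give

$$1-\hat f_i(s)=q_i(s)\,\hat g(s).\tag{18}$$

By (8), $(\mathbf 1-\hat f)^TM(s)=0$. This also holds for $d=0$. The equation for $\lambda$ gives $\hat\lambda=(\mathbf 1-\hat f)^TM_x(sI-A)^{-1}$. Therefore

$$\hat\lambda B=(\mathbf 1-\hat f)^T\big(M(s)-M_u\big)=\hat f^TM_u,$$

so $\lambda B=f^TM_u$. It follows that

$$\frac{d}{d\tau}\big[\lambda(t-\tau)x(\tau)\big]=f(t-\tau)^T\big(M_xx(\tau)+M_uu(\tau)\big)=f(t-\tau)^TZ(\tau).$$

Integrating over $[0,t]$ and using $\eta_c=\mathbf 1^Tb-\lambda_0x$ gives (10). ∎

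**Proof of Lemma 3.** Let $\chi=(g,\dots,g^{(d-1)})^T$. For solutions of the differential equation in (9), $\int_t^{t+1}|g|$ is a continuous, positively homogeneous function of $\chi(t)$. It vanishes only at $\chi(t)=0$. Hence $|\chi(t)|\le K\int_t^{t+1}|g|$ for some constant $K$.

If $g\in L^1$, then $\chi$, $\dot\chi$, and $f$ are integrable, and $\chi\to0$. Integrating $f_i=-q_i(\partial)g$ gives (12).

Conversely, let $f\in L^1$ and fix $l\in S$. Then $\dot\chi=A_l\chi-e_df_l$, where $A_l$ is the companion matrix of $q_l$. The integrable signals $f_l-f_i=(q_i-q_l)(\partial)g$ form a linear output $O\chi$.

The pair $(A_l,O)$ is observable. Indeed, an unobservable free motion solves every equation $q_i(\partial)g=0$, and so vanishes by Bézout's identity. Choose $J$ with $A_l-JO$ Hurwitz. Then

$$\dot\chi=(A_l-JO)\chi+JO\chi-e_df_l$$

is a stable system with integrable forcing. Thus $\chi\in L^1$. ∎

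## Appendix B: Proofs of Theorems

**Proof of Theorem 1.**

*Part 1.* Suppose a conflict occurs at $t_0\le t_1$. The input is admissible on $[0,t_0]$, so (10) gives $\eta_c(x(t_0))\ge\mu_c(t_0;x_0)>0$ for every circuit. By (4), $x(t_0)$ is interior to $\mathcal X$. The solution therefore continues, a contradiction.

*Part 2.* Along the vertex trajectory (11), $\eta_c$ is nonnegative at $0$ and negative at $t_1$. Let $t_0<t_1$ be the infimum of the times at which it is negative. On $[0,t_0]$, $Z\le b$ and $Y$ is bounded. The trajectory does not depend on the unselected limits. Once these are wide enough, its input is admissible on $[0,t_0]$ and is reproduced by the filter.

It remains to exclude an admissible continuation. Shift $t_0$ to $0$ and write $\eta(t)=\eta_c(x(t))$. By (6) and Lemma 1, every continuation satisfies

$$\eta(t)=\eta_0(t)+\int_0^t\lambda_0e^{\bar A(t-\tau)}\bar B\,\big(b-Z(\tau)\big)\,d\tau,$$

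where $\eta_0$ is analytic and independent of the input. Both the vertex trajectory and, by (5), any admissible continuation satisfy $\|b-Z\|_1=|\eta|$ almost everywhere. For either of them and for $t\le1$, there is a constant $K$ with

$$|\eta(t)-\eta_0(t)|\le K\int_0^t|\eta|.$$

Gronwall's inequality gives $|\eta(t)|\le e^{Kt}\max_{[0,t]}|\eta_0|$.

The vertex trajectory has $\eta<0$ at arbitrarily small positive times, so $\eta_0\not\equiv0$. Write $\eta_0(t)=at^l+O(t^{l+1})$ with $a\ne0$. The two estimates give $\eta(t)=at^l+O(t^{l+1})$ for each of these continuations. The vertex trajectory forces $a<0$. An admissible continuation would then have $\eta<0$ for all small $t>0$, which is impossible.

*Part 3.* Put $\theta=b/\mathbf 1^Tb$. Apply (7) from trim with $Z=\theta\lambda_0x$ and constant $v$. By (6), the transfer function from $v$ to $\xi=\lambda_0x$ is

$$\frac{L(s)}{1-\lambda_0(sI-\bar A)^{-1}\bar B\theta},$$

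which is nonzero by Lemma 1. For a suitable $v$, the analytic function $\xi$ thus has $\dot\xi>0$ on some interval $(0,t_0]$. Scale $v$ so that $\xi(t_0)=\mathbf 1^Tb$. Then $Z\le b$ on $[0,t_0]$, and the input is admissible once the other limits are wide enough.

Take $u_{\rm bl}(t)=u(\min\{t,t_0\})$. This command is continuous, so any closed-loop continuation is continuously differentiable. At $t_0$ it would have $\eta_c=0$ and $\dot\eta_c<0$, and would leave $\mathcal X$. Hence a conflict occurs at $t_0$. ∎

**Proof of Theorem 2.**

*(a) ⇒ (b).* Persistence follows from Theorem 1(3). If $F_i(t_1)>1$, choose $b_i$ so large relative to the other entries of $b$ that $\mu_c(t_1;0)<0$. Theorem 1(2) then gives a conflict.

*(b) ⇒ (a).* Condition (b) gives $\mu_c(t;0)\ge0$. Suppose equality holds at some $t$. Then all $F_i(t)=1$, so $d\ge1$ and $f=0$ on $[t,\infty)$. There $g$ solves every equation $q_i(\partial)g=0$, so it vanishes by Bézout's identity. Backward uniqueness contradicts $g^{(d-1)}(0)=1$. Hence

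$$\mu_c(t;0)>0\quad\text{for all }t\ge0,\tag{19}$$

and Theorem 1(1) applies.

The remaining implications concern a single circuit.

*(b) ⇔ (c).* For $d=0$, both conditions reduce to persistence. Let $d\ge1$. Lemma 3 shows that (c) implies (b). Under (b), it gives $g\in L^1$, so (18) extends to $\operatorname{Re}s\ge0$. For real $s>0$ we have $\hat f_i(s)<1$. The monic polynomial $q_i$ therefore has no positive root, and $q_i(0)\ge0$. Some $q_i(0)$ is positive, because the $q_i$ have no common root. Equation (12) gives $\int g\ge0$.

*(b) ⇒ (d).* Take $\nu_i=f_i$ and use the identity $(\mathbf 1-\hat f)^TM=0$ from the proof of Lemma 2.

*(d) ⇒ (b).* For every large real $s$, (13) supplies a nonzero left null vector of $M(s)$. The circuit is therefore persistent. From trim, (13) also gives $\lambda_0x=\sum_i\nu_i*Z_i$.

Fix $b>0$ and $t_1$, and follow the vertex trajectory from trim. Then

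$$\eta(t)=\sum_ib_i\Big(1-\int_0^t\nu_i\Big)+\int_0^t\nu_{i(\tau)}(t-\tau)\,\eta(\tau)\,d\tau.$$

The negative part $\eta^-=\max\{-\eta,0\}$ thus satisfies $\eta^-\le(\sum_i\nu_i)*\eta^-$. Choose $a>0$ with $\sum_i\hat\nu_i(a)<1$. Multiplying by $e^{-at}$ and taking the maximum over $[0,t_1]$ shows that $\eta^-=0$. Hence

$$\sum_ib_i\big(1-F_i(t_1)\big)=\eta(t_1)\ge0.$$

Since $b>0$ and $t_1$ are arbitrary, $F_i(\infty)\le1$ for all $i$. ∎

**Proof of Corollary 1.** The case $d=0$ is trivial, so let $d\ge1$.

*Part 1.* For $\operatorname{Re}s\ge0$ and $s\ne0$, a nonnegative function of area at most one has $|\hat f_i(s)|<1$. By (18), $\operatorname{Re}\big(q_i(s)\hat g(s)\big)>0$ for every $i$. No convex combination of the $q_i$ can vanish at $s$.

*Part 2.* Put $p_j=\max_ia_{ij}$ and $\psi_i=q_i/\prod_j(s+p_j)$. Then

$$0\le a_{i1}\le p_1\le a_{i2}\le\dots\le a_{id}\le p_d.$$

After equal neighbors are cancelled, the remaining zeros and poles interlace strictly, with a zero nearest the origin. All remaining poles are negative and have negative residues. Thus $\psi_i=1-\hat\nu_i$ with $\nu_i\ge0$, and $\int\nu_i=1-\psi_i(0)\le1$. Dividing (8) by $\prod_j(s+p_j)$ gives (13). ∎

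**Proof of Theorem 3.** Put $h=f_z-f_u=(q-p)(\partial)g$. This function is continuously differentiable, with $h(0)=\alpha+\beta-2\sigma$ and $f_u=\max\{-h,0\}$. On intervals where $h>0$, both $g$ and $h$ are annihilated by $q(\partial)$. On intervals where $h<0$, both are annihilated by $p(\partial)$.

If $h$ crosses zero with positive slope, it continues as a positive multiple of the impulse response of $1/q$. It then stays positive, and $g$ decays exponentially. Such a crossing occurs in both cases below. Since $p(0),q(0)>0$, Theorem 2 and (12) reduce the test to $F_u(\infty)\le1$.

*Part 1.* Initially $h>0$, and

$$h(t)=\frac{p(-\beta)e^{-\beta t}-p(-\alpha)e^{-\alpha t}}{\beta-\alpha},$$

with the limiting expression for $\alpha=\beta$. The first zero is $t_1$, where the slope is $-\kappa$ with $\kappa=p(-\alpha)e^{-\alpha t_1}$. Next,

$$h(t_1+\tau)=-\frac{\kappa}{\omega}e^{-\sigma\tau}\sin\omega\tau,\qquad 0\le\tau\le\pi/\omega.$$

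This arc ends in a crossing with positive slope. Its area is $F_u(\infty)=\kappa(1+e^{-\pi\sigma/\omega})/p(0)=\Gamma$.

*Part 2.* Either $h(0)<0$, or $h(0)=0$ and $\dot h(0)=\alpha\beta-p(0)<0$. Hence $h(t)=\operatorname{Im}\big(q(s_0)e^{s_0t}\big)/\omega$ until $t_2=(2\pi-\vartheta)/\omega$, where it crosses zero with positive slope. Integration gives

$$F_u(\infty)=-\frac1\omega\operatorname{Im}\frac{q(s_0)\,(e^{s_0t_2}-1)}{s_0}=1+\frac{|q(s_0)|e^{-\sigma t_2}-\alpha\beta}{p(0)}.$$

*Part 3.* Let $\rho=\sigma/\omega$, so that $\zeta=\rho/\sqrt{1+\rho^2}$. For $\alpha=\beta=\sigma+\omega$, (14) becomes

$$\Gamma_*(\rho)=\frac{2e^{-1-\rho}(1+e^{-\pi\rho})}{1+\rho^2}.$$

This function decreases strictly, with $\Gamma_*(0)=4/e>1$ and $\Gamma_*(0.2)<0.9$. So (15) has a unique positive solution $\rho_*<0.2$, and the stated pair is conflict-free for $\rho\ge\rho_*$.

Now let $\rho<\rho_*$. In the case of Part 1,

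$$\ln\kappa=\frac{\beta\ell(\alpha)-\alpha\ell(\beta)}{\beta-\alpha}=\frac{\alpha\beta}{\beta-\alpha}\int_\alpha^\beta\frac{\ell(a)-a\ell'(a)}{a^2}\,da.$$

This is a weighted mean of $\ell(a)-a\ell'(a)$, and equals its value at $\alpha$ if $\alpha=\beta$. The derivative of that function is

$$-a\ell''(a)=\frac{2a\big((a-\sigma)^2-\omega^2\big)}{p(-a)^2}.$$

Since $\sigma<\omega$, its minimum over $a>0$ is at $a=\sigma+\omega$. Thus $\Gamma\ge\Gamma_*(\rho)>1$.

In the case of Part 2, $|q(s_0)|\ge\omega^2$, $t_2\le\pi/\omega$, and $\alpha\beta\le\sigma^2$. The test would require $e^{-\pi\rho}\le\rho^2$, which fails for $\rho<0.2$. ∎

**Proof of Theorem 4.** Under condition 1 and Assumption 3, $E_u$ has exactly one nonzero entry in each row and column. The circuits are then supported on the $m$ input-output pairs, and all are persistent.

*Sufficiency.* By (16), $u_{{\rm bl},j}$ lies in its input interval. By (17), $u_j$ is the point nearest to $u_{{\rm bl},j}$ in the interval allowed by the paired output constraint. For $x\in\mathcal X$ the two intervals intersect, so this nearest point lies in both. The input is thus admissible up to the first time that $x$ reaches the boundary of $\mathcal X$. By (10) and (19), all margins would be positive at that time. Hence the boundary is never reached.

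*Necessity.* Assume that the bound on $u$ holds for all limits, rates, and commands. Let $\bar u$ be any measurable signal in the input box. Since $K_I$ is nonsingular, $y_{\rm cmd}$ can be chosen so that the argument of $\operatorname{sat}_u$ in (16) equals $\bar u$. Then $u_{\rm bl}\to\bar u$ in $L^1$ on bounded intervals as $\alpha_u\to\infty$.

The right side of (17) is globally Lipschitz in $x$, $u_{\rm bl}$, and the output limits. By Gronwall's inequality, the states converge uniformly and the inputs converge in $L^1$ on bounded intervals. This proves the following property.

> (P) From trim, the law (17) driven by any $u_{\rm bl}=\bar u$ in the input box produces $u$ in the input box almost everywhere.

By the same continuity, (P) remains true when some limits are zero.

Fix an output $i$ and choose $j$ with $(E_u^{-1})_{ji}\ne0$. Set both limits of $z_i$ and both limits of $u_j$ to zero, and set the other input limits to $\pm1$. For $l\ne j$, take $\bar u=e_l$. Make the other output limits wide enough to be inactive on $[0,1]$. Then

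$$u=e_l-E_u^{-1}e_i\,(E_xx+E_ue_l)_i.$$

Property (P) requires $u_j=0$. This forces $(E_xx+E_ue_l)_i=0$, and hence $u=e_l$. The step response of $\phi_i(G_z)_{il}$ therefore vanishes on $[0,1]$, so $(G_z)_{il}=0$. Together with Assumption 1, this proves condition 1.

Finally, suppose one pair fails the test. As in the proof of (a) ⇒ (b), Theorem 1(2) supplies limits and an admissible input on $[0,t_0]$ with no admissible continuation. Use this input as $\bar u$, followed by zero. The law (17) leaves it unchanged on $[0,t_0]$ and always satisfies the modified output constraints. By (P), it would provide an admissible continuation. This contradiction proves condition 2. ∎
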